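\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par}
\newenvironment{remark}{\par\noindent\textbf{Remark.} }{\par}
\def\R{\mathbb{R}}
\def\Xc{\mathcal{X}}
\def\Cc{\mathcal{C}}
\def\Rc{\mathcal{R}}
\def\Sc{\mathcal{S}}
\def\Es{\mathsf{E}}
\def\Ps{\mathsf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{On the Exact Price of Decentralization in Online Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
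\begin{document}
\maketitle

\begin{abstract}
This paper determines the leading term of the minimax regret in distributed online convex optimization, where agents with private time-varying costs must satisfy a coupled constraint $\sum_i g_i(x_i)\preceq 0$ at every stage. For every compact convex feasible set and every jointly connected periodic network, the minimax regret is $(\kappa+o(1))\sqrt T$, where $\kappa$ is the value of a Gaussian control problem on the faces of the set. This formula yields a dichotomy. If all optimal solutions of each linear program over the set divide the cost among the agents in the same way, then no network, however large or slow, raises $\kappa$ by more than a factor $\sqrt{\pi/2}$ over its centralized value. This constant is sharp. Every other set pays a factor of order $\sqrt Q$ when links are available once in $Q$ stages. Strictly convex constraints with a Slater point are of the first kind. For strongly convex ones, we also give a primal-dual algorithm that exchanges only constraint values, is always feasible, and attains the regret bound of centralized gradient descent up to an additive logarithmic term.
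\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{enerators} that serve a common load, transmitters that share a power budget and routers that share link capacity face the same difficulty. Each unit picks its own action and sees only its own cost. The actions must jointly respect a global constraint, and news travels between the units at finite speed.

When the costs change unpredictably, performance is measured by \emph{regret}, the excess of the accumulated cost over that of the best fixed feasible decision. A single decision maker can keep the regret of order $\sqrt T$ over $T$ stages \cite{Zinkevich}. The subject of this paper is how much more regret a network must accept.

The model is due to Lee and Zavlanos \cite{LZ}. They asked for sublinear regret and constraint violation with a good dependence on the number of agents $N$ and on the topology. Assuming that the dual iterates of their algorithm stay bounded, they proved $O(\sqrt T)$ bounds. Their coefficient is of order $QN^4/\eta$, where $Q$ is the connectivity period and $\eta$ the smallest averaging weight. The boundedness assumption was removed in \cite{LYX}, at the expense of the rate. Later work treats time-varying constraints \cite{YLXJ}, unbalanced digraphs \cite{Wang} and nonseparable problems \cite{Pan}. These results are upper bounds with a network-dependent leading term. Such dependence is unavoidable in the worst case for consensus problems \cite{Wan} and for delayed feedback \cite{WO}, so it is natural to expect it whenever the decisions are coupled.

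We show that this expectation fails for a large class of constraints, which we characterize exactly. We require feasibility at every stage and prove three results.
\begin{enumerate}
\item For each feasible set and each periodic network, the minimax regret divided by $\sqrt T$ converges. We give a formula for the limit $\kappa$. Allowing $o(\sqrt T)$ total violation does not change it (Proposition \ref{p:exact}).
\item Feasible sets fall into two classes. In the first, decentralization multiplies $\kappa$ by at most $\sqrt{\pi/2}<1.26$, for all $N$ and all networks, and this constant is optimal. In the second, the factor is unbounded. The class is decided by whether linear programs over the set split their optimal cost among the agents in a unique way (Proposition \ref{p:dich}).
\item For strongly convex constraints, a simple algorithm has zero violation and a regret bound whose leading term does not involve the network. The bound holds for every finite $T$ (Proposition \ref{p:alg}).
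\end{enumerate}
We know of no earlier result that gives the optimal coefficient for every instance of this problem, or that decides when the coefficient is bounded over all networks. The first two results concern a fixed instance as $T\to\infty$. Their upper bounds use minimax duality and place no limit on message size or computation. The third result keeps all costs, decisions and local sets private.

The closest work to our analysis is by Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR}. They express the centralized minimax regret through random cost sequences and relate $\sqrt T$ lower bounds to flat faces. Gaussian control limits for centralized online learning appear in \cite{Rokhlin,DK}. We use both ideas, along with a smoothing step familiar from central limit theorems for controlled sums \cite{Krylov}. The new feature is that the noise a network cannot exploit differs from face to face, so the current face becomes a state variable. The constant $\pi/2$ comes from the little Grothendieck inequality, known in optimization as Nesterov's theorem \cite{Nesterov98}.

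More distantly, our model is a team problem in the sense of Radner \cite{Radner}; see \cite{LNR,Hsieh} for other online versions. Feasibility at every iteration has been studied for time-invariant costs in \cite{WMJ,Liu}. That curvature of the feasible set stabilizes an online learner was observed in \cite{Huang}.

Section \ref{s:pre} collects notation and standard facts, and Section \ref{s:prob} states the problem. Section \ref{s:alg} describes the algorithm. Section \ref{s:an} contains the regret analysis, Section \ref{s:ex} works out two examples, and Section \ref{s:con} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{s:pre}
\subsection{Notations and Terminologies}
A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. The order $\preceq$ is componentwise for vectors and semidefinite for symmetric matrices. A vector $x\in\R^n$, $n=\sum_i n_i$, has blocks $x_i\in\R^{n_i}$, and an $n\times n$ matrix $\Gamma$ has diagonal blocks $\Gamma_{ii}$. We write $\ri$ for the relative interior, $\mathbb B$ for the closed unit ball, $\mathbf 1$ for the all-ones vector and $\mathbf e_l$ for a coordinate vector. Throughout, $\zeta$ is a standard Gaussian vector and $\chi$ is a uniform random sign.

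\subsection{Online Gradient Descent and Error Bounds}
Besides the finite-dimensional minimax theorem, we use two known results.
\begin{theorem}[\cite{Zinkevich}]\label{t:ogd}
On a nonempty closed convex subset of $r\mathbb B$, against $T$ linear costs with gradients of norm at most $\bar L$, online gradient descent with a suitable constant step has regret at most $r\bar L\sqrt T$.
\end{theorem}
\begin{theorem}[\cite{BBL}]\label{t:reg}
Let $\mathcal L$ be a subspace and $\mathcal K$ a closed convex set in a Euclidean space, with $\mathcal L\cap\ri\mathcal K\ne\emptyset$. On each bounded subset of $\mathcal L$, $\dist(x,\mathcal L\cap\mathcal K)\le C\dist(x,\mathcal K)$ for some constant $C$.
\end{theorem}

\section{Problem Formulation and Application}\label{s:prob}
There are $N\ge2$ agents. At stage $t$, each agent decides, observes its cost, and then sends messages over a digraph $\mathcal G_t$. Let $I_{i,t}$ be the set of pairs $(j,s)$, $s<t$, such that agent $j$'s observation at stage $s$ can reach agent $i$ before its decision at stage $t$. By a \emph{network} we mean any family of such sets with the following properties.

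\begin{assumption}\label{a:net}
There are positive integers $\tau$ and $p$ such that, for all $i,j$ and $1\le s<t$:
(a) $(i,s)\in I_{i,t}$;
(b) $(j,s)\in I_{i,t}$ if $s\le t-\tau$;
(c) $(j,s)\in I_{i,t}$ if and only if $(j,s+p)\in I_{i,t+p}$.
\end{assumption}

If every $Q$ consecutive graphs have a strongly connected union, as in \cite{LZ}, then (b) holds with $\tau=(N-1)Q$. Part (c) holds for fixed and periodic graph sequences. An aperiodic sequence supplies at least the information required by (a) and (b), and that minimal family satisfies (c). Upper bounds that hold for all networks therefore cover aperiodic sequences too.

Two networks serve as references. In the \emph{centralized} network, $\tau=1$. In the \emph{$Q$-intermittent} network, $\mathcal G_t$ is complete when $Q$ divides $t$ and has no links otherwise, so $\tau=p=Q$.

\subsection{Online Distributed Constrained Optimization}
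Agent $i$ chooses $x_{i,t}\in X_i\subset\R^{n_i}$ and then learns its cost function $f_{i,t}$. With $X=\prod_iX_i$ and $g_i:X_i\to\R^m$, the feasible set is
\[
\Xc=\Big\{x\in X:\ g(x):=\sum_{i=1}^Ng_i(x_i)\preceq0\Big\}.
\]
The regret and the constraint violation are
\[
\Rc(T)=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_{i,t})-\min_{y\in\Xc}\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(y_i),
\qquad
\Rc^c(T)=\sum_{t=1}^T\dist(x_t,\Xc).
\]
If $\Rc^c(T)=0$, the smooth penalty used in \cite{LZ} vanishes as well. Our lower bounds concern $\Rc^c$ and not that weaker measure.

\begin{assumption}\label{a:basic}
Each $X_i\subset C_x\mathbb B$ is compact and convex. The set $\Xc$ is compact and convex and has more than one point. Each $f_{i,t}$ is convex and has a subgradient of norm at most $L$ at every point of $X_i$.
\end{assumption}

Let $\Rc^*(T)$ be the infimum of the worst-case regret over algorithms that know $T$, $\Xc$ and the network, and keep $x_t\in\Xc$ at all times. If the $g_i$ and $X_i$ are initially private, they can be relayed during the first $\tau$ stages. This adds only $O(1)$ to the regret and the violation.

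Put $r=\sqrt NC_x$ and $\Cc=\{c\in\R^n:\|c_i\|\le L\text{ for all }i\}$. A \emph{policy} is a sequence of maps $x_t:\Cc^{t-1}\to X$ in which $x_{i,t}$ depends only on $(c_{j,s})_{(j,s)\in I_{i,t}}$. It is \emph{feasible} if all its values lie in $\Xc$.

It suffices to study policies against linear costs $c_t'x$ with $c_t\in\Cc$. Indeed, a policy applied to subgradients has no larger worst-case regret on convex costs. Conversely, an algorithm facing linear costs defines a policy. If the algorithm is randomized, we take its mean decision, which preserves the expected regret and does not increase the expected violation.

Running $\tau$ interleaved copies of gradient descent, as in \cite{WO}, gives the baseline
\begin{equation}\label{e:base}
\Rc^*(T)\le NLC_x\sqrt{\tau T}.
\end{equation}

\subsection{Application to shared budgets in wireless networks}
Let the agents be transmitters whose costs vary with the channel. If they choose beamforming vectors under a common power limit, the constraint is $\sum_i\|x_i\|^2\le\varrho^2$. If they choose deviations $x_i\in[-1,1]$ from nominal shares of airtime, it is $\sum_ix_i\le0$. In both cases one constraint couples all the agents, and \eqref{e:base} charges the same factor $\sqrt\tau$. Section \ref{s:ex} shows that the first problem avoids this factor entirely, while the second must pay it on a path.

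\section{Online Distributed Algorithm for Strongly Convex Constraints}\label{s:alg}
Suppose that the constraints are $\sigma$-strongly convex and $L_g$-Lipschitz, and that $g(x^0)\preceq-N\nu\mathbf 1$ (see Assumption \ref{a:sc}). Algorithm \ref{alg} works in epochs of $\tau$ stages. Epoch $b$ starts at stage $t_b=(b-1)\tau+1$.

In each epoch the agents add up one vector of $\R^m$ per agent. They can do this by relaying the $N$ vectors. On a fixed undirected graph they can instead use a spanning tree, with $m$ numbers per message and $\tau$ twice the diameter.

\begin{algorithm}[h]\caption{Always-Feasible Distributed Primal-Dual}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mu_1=L(\sqrt T+\tau)/C_x$, $M=2N\tau LL_g$, $\lambda_1=0$, $\vartheta_1=1$, $\theta_{i,1}=0$.
\STATE At each stage $t$ of epoch $b$, agent $i$ computes
\begin{align*}
z_{i,t}&=\argmin_{x\in X_i}\Big\{\theta_{i,t}'x+\frac{\mu_1}2\|x\|^2+\lambda_b'g_i(x)\Big\},\\
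x_{i,t}&=(1-\vartheta_b)z_{i,t}+\vartheta_bx_i^0,\\
\theta_{i,t+1}&=\theta_{i,t}+c_{i,t},\qquad c_{i,t}\in\partial f_{i,t}(x_{i,t}),\ \|c_{i,t}\|\le L.
\end{align*}
\STATE During epoch $b$, the agents compute $y_b=\sum_ig_i(z_{i,t_b})$.
\STATE With $l$ the first index that maximizes $[y_b]_l$, every agent sets
\begin{gather*}
v_{b+1}=\max\{0,[y_b]_l+M/\mu_b\},\qquad \delta_b=\frac{\mu_bv_{b+1}}{NL_g^2},\\
\lambda_{b+1}=\lambda_b+\delta_b\mathbf e_l,\qquad \mu_{b+1}=\mu_b+\sigma\delta_b,\qquad
\vartheta_{b+1}=\frac{2v_{b+1}}{2v_{b+1}+N\nu}.
\end{gather*}
\end{algorithmic}
\end{algorithm}

The primal step is dual averaging \cite{Nesterov09}, so each agent reacts to its own cost without waiting for the others. As in the penalty version of the method in \cite{LZ}, the multipliers only increase. Here their growth is useful. It raises the strong convexity modulus $\mu_b$ of the local problems, so decisions drift less while messages are in transit, and the safety margin $M/\mu_b$ shrinks.

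\section{Regret Analysis}\label{s:an}
Section \ref{ss:as} states the conditions on the constraints. Sections \ref{ss:neu}--\ref{ss:it} give the lemmas, and Section \ref{ss:main} proves the main results.

\subsection{Assumptions}\label{ss:as}
Assumptions \ref{a:net} and \ref{a:basic} are always in force. The dichotomy is governed by the following property.

\begin{definition}
The set $\Xc$ has \emph{unique cost splits} if, for every $c\in\R^n$, any two minimizers $y,\tilde y$ of $c'x$ over $\Xc$ satisfy $c_i'y_i=c_i'\tilde y_i$ for all $i$.
\end{definition}

This holds if Slater's condition holds and every component of every $g_i$ is strictly convex. To see this, let $\lambda$ be an optimal multiplier. Both $y_i$ and $\tilde y_i$ minimize $c_i'x+\lambda'g_i(x)$ over $X_i$. If $\lambda\ne0$ they coincide, and if $\lambda=0$ they have the same cost. The property fails for the airtime budget, with $c=-\mathbf 1$.

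The next assumption is used only to analyze Algorithm \ref{alg}.

\begin{assumption}\label{a:sc}
Every component of every $g_i$ is $\sigma$-strongly convex and $L_g$-Lipschitz on $X_i$, with $\sigma>0$. There are $x^0\in X$ and $\nu>0$ with $g(x^0)\preceq-N\nu\mathbf 1$. Agent $i$ knows $x_i^0$ and the constants.
\end{assumption}

\subsection{Neutral Scenarios and the Limiting Control Problem}\label{ss:neu}
A \emph{scenario} of length $k$, where $p$ divides $k$, is a finitely supported law $\omega$ of $(c_1,\dots,c_k)\in\Cc^k$. With $G=\sum_{t\le k}c_t$, define
\[
\beta(\omega)=\Es G,\qquad \Gamma(\omega)=\frac1k\operatorname{Cov}(G),\qquad
\phi(\omega)=\min_{\text{feasible policies}}\Es\sum_{t\le k}c_t'x_t,
\]
\[
\Delta_\omega(y)=\beta(\omega)'y-\phi(\omega),\qquad F(\omega)=\{y\in\Xc:\Delta_\omega(y)=0\}.
\]
Constant policies are allowed, so $\Delta_\omega$ is a nonnegative affine function on $\Xc$. Hence $F(\omega)$ is a face of $\Xc$, possibly empty. We call $\omega$ \emph{neutral} on $F(\omega)$: the agents cannot do better on average than to stay at a point of this face. The zero scenario is neutral on $\Xc$.

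Every scenario is supported on $A^k$ for some finite product set $A=\prod_iA_i\subset\Cc$. A feasible policy defined for costs in $A$ extends to $\Cc$, by replacing each $c_{j,s}\notin A_j$ with a fixed element of $A_j$. So the minimum is attained, and $\phi$ is concave and continuous on the laws on $A^k$. For a random such law $\bar\omega$, concavity and the law of total covariance give
\begin{equation}\label{e:mix}
\Delta_{\Es\bar\omega}\le\Es\Delta_{\bar\omega},\qquad \Gamma(\Es\bar\omega)\succeq\Es\Gamma(\bar\omega).
\end{equation}

For $S\in\R^n$ and nonempty compact convex $F\subset\Xc$, let
\begin{equation}\label{e:u}
u_0(S,F)=\max_{y\in F}S'y,\qquad
u_{j+1}(S,F)=\sup_{\omega}\Es\,u_j\big(S+\Gamma(\omega)^{1/2}\zeta,\ F\cap F(\omega)\big),
\end{equation}
with $u_j(\cdot,\emptyset)=-\infty$. The supremum is over scenarios of all lengths. Define
\begin{equation}\label{e:kappa}
\kappa=\sup_{J\ge1}\frac{u_J(0,\Xc)}{\sqrt J}.
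\end{equation}
In this problem a controller steers the covariance of a Gaussian walk. Using the covariance of $\omega$ restricts the final maximization to the face $F(\omega)$.

For the lower bound we need the value of a penalized game,
\[
W_T^\Lambda(S,F)=\inf_{\text{policies}}\ \sup_{c_1,\dots,c_T\in\Cc}
\Big\{\sum_{t\le T}\big[c_t'x_t+\Lambda\dist(x_t,\Xc)\big]+\max_{y\in F}\Big(S-\sum_{t\le T}c_t\Big)'y\Big\}.
\]
The first lemma is proved in Appendix \ref{ap:low}.

\begin{lemma}\label{l:low}
(a) The function $u_j(S,F)$ is finite, convex and $r$-Lipschitz in $S$, and nondecreasing in $F$. If $w'y$ is constant over $y\in F$, then $u_j(S+w,F)=u_j(S,F)+w'y$.

(b) If $\Lambda_T\to\infty$, then $\liminf_{T\to\infty}T^{-1/2}W_{jT}^{\Lambda_T}(\sqrt TS,F)\ge u_j(S,F)$.
\end{lemma}

For the upper bound, enlarge $\tau$ to a multiple of $p$. Fix a multiple $k\ge\tau$ of $p$, a number $\epsilon\in(0,1)$, and a finite product set $A\subset\Cc$ with $0\in A$ and $(1-\epsilon)\Cc\subset\conv A$. For nonnegative affine functions $a$ on $\Xc$, put
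\begin{equation}\label{e:U}
U_0(S,a)=\max_{y\in\Xc}\{S'y-a(y)\},\qquad
U_{B+1}(S,a)=\max_{\omega}\Es_\omega U_B\big(S+\beta(\omega)-G,\ a+\Delta_\omega\big),
\end{equation}
where $\omega$ ranges over all laws on $A^k$. Here every scenario is allowed, but failure of neutrality is charged. The next two lemmas are proved in Appendices \ref{ap:red} and \ref{ap:clt}.

\begin{lemma}\label{l:red}
For every $B\ge1$, $(1-\epsilon)\Rc^*(B(k+\tau))\le U_B(0,0)+NLC_x\tau\sqrt B$.
\end{lemma}

\begin{lemma}\label{l:clt}
$\displaystyle\limsup_{B\to\infty}\frac{U_B(0,0)}{\sqrt{kB}}\le\liminf_{J\to\infty}\frac{u_J(0,\Xc)}{\sqrt J}$.
\end{lemma}

\subsection{Covariances of Neutral Scenarios}
Let $\Sc=\{\Gamma\succeq0:\tr\Gamma_{ii}\le L^2\text{ for all }i\}$. This set does not depend on the network. Under unique cost splits, it contains the relevant part of every neutral covariance (see Appendix \ref{ap:cov}).

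\begin{lemma}\label{l:cov}
Let $\Xc$ have unique cost splits and let $F(\omega)\ne\emptyset$. There is an orthogonal projection $P$ such that $P\Gamma(\omega)P\in\Sc$ and $P(y-\tilde y)=y-\tilde y$ for all $y,\tilde y\in F(\omega)$.
\end{lemma}

Conversely, slow networks realize all of $\Sc$ in the limit, and the centralized network realizes it up to a factor $2/\pi$ (see Appendix \ref{ap:gro}).

\begin{lemma}\label{l:gro}
Let $\Gamma\in\Sc$.

(a) The centralized network has a scenario $\omega$ with $F(\omega)=\Xc$ and $\Gamma(\omega)\succeq\frac2\pi\Gamma$.

(b) The $Q$-intermittent networks have scenarios $\omega_Q$ with $F(\omega_Q)=\Xc$ and $\Gamma(\omega_Q)\to\Gamma$ as $Q\to\infty$.
\end{lemma}

These lemmas lead to a control problem that makes no reference to a network:
\[
\bar u_0(S)=\max_{y\in\Xc}S'y,\qquad
\bar u_{j+1}(S)=\max_{\Gamma\in\Sc}\Es\,\bar u_j(S+\Gamma^{1/2}\zeta),\qquad
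\bar\kappa=\sup_{J\ge1}\frac{\bar u_J(0)}{\sqrt J}.
\]

\subsection{Basic Iterate Relations}\label{ss:it}
The last lemma concerns Algorithm \ref{alg} (see Appendix \ref{ap:it}).

\begin{lemma}\label{l:it}
Let Assumption \ref{a:sc} hold, $B=\lceil T/\tau\rceil$ and $V=\sum_{b=2}^Bv_b$. Then $x_t\in\Xc$ for all $t\le T$, and for every $x\in X$,
\[
\sum_{t\le T}c_t'(z_t-x)-\lambda_B'g(x)\le NLC_x\Big(\sqrt T+\frac\tau2\Big)+\frac{4\tau L}{L_g}V.
\]
\end{lemma}

\subsection{Main Results}\label{ss:main}
We first identify the optimal coefficient of $\sqrt T$.

\begin{proposition}\label{p:exact}
For every feasible set and every network,
\[
\lim_{T\to\infty}\frac{\Rc^*(T)}{\sqrt T}=\kappa=\lim_{J\to\infty}\frac{u_J(0,\Xc)}{\sqrt J}.
\]
Moreover, every algorithm with worst-case expected violation $o(\sqrt T)$ has worst-case expected regret at least $(\kappa-o(1))\sqrt T$.
\end{proposition}
\begin{pf}
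Take one policy for each horizon, with worst-case regret $R_T$ and worst-case violation $V_T=o(\sqrt T)$. Fix $J$ and write $T_1=\lfloor T/J\rfloor$. Choose $\Lambda_{T_1}\to\infty$ so slowly that $\Lambda_{T_1}V_T=o(\sqrt T)$. The costs after stage $JT_1$ may be zero, so
\[
R_T+\Lambda_{T_1}V_T\ge W^{\Lambda_{T_1}}_{JT_1}(0,\Xc).
\]
Lemma \ref{l:low}(b) gives $\liminf R_T/\sqrt T\ge u_J(0,\Xc)/\sqrt J$. Taking the supremum over $J$ proves the last claim, and with it $\liminf\Rc^*(T)/\sqrt T\ge\kappa$.

Since $\Rc^*$ is nondecreasing, Lemmas \ref{l:red} and \ref{l:clt} with $B=\lceil T/(k+\tau)\rceil$ give
\[
(1-\epsilon)\limsup_{T\to\infty}\frac{\Rc^*(T)}{\sqrt T}\le\liminf_{J\to\infty}\frac{u_J(0,\Xc)}{\sqrt J}+\frac{NLC_x\tau}{\sqrt k}.
\]
Let $k\to\infty$ and $\epsilon\to0$. The lower limit on the right is at most $\kappa$, so both limits exist and equal $\kappa$.
\end{pf}

Write $\kappa_0$ for the coefficient of the centralized network and $\kappa_Q$ for that of the $Q$-intermittent network. The ratio $\kappa/\kappa_0$ is the \emph{price of decentralization}.

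\begin{proposition}\label{p:dich}
(a) If $\Xc$ has unique cost splits, then for every network
\[
\kappa_0\le\kappa\le\bar\kappa\le\sqrt{\pi/2}\;\kappa_0,
\]
and $\kappa_Q\to\bar\kappa$ as $Q\to\infty$.

(b) Otherwise, there is $\gamma>0$, independent of $Q$, with $\gamma\sqrt Q\le\kappa_Q\le NLC_x\sqrt Q$ for all $Q$.

(c) The constant $\sqrt{\pi/2}$ in (a) cannot be lowered, even for scalar decisions and constraints that satisfy Assumption \ref{a:sc}.
\end{proposition}
\begin{pf}
(a) Every policy is a centralized policy, so $\kappa_0\le\kappa$.

We show $u_j(S,F)\le\bar u_j(S)$ by induction, the case $j=0$ being clear. Let $F_1=F\cap F(\omega)\ne\emptyset$ and $\xi=\Gamma(\omega)^{1/2}\zeta$, and take $P$ from Lemma \ref{l:cov}. The quantity $(\xi-P\xi)'y$ is constant over $y\in F_1$ and has mean zero. By Lemma \ref{l:low}(a),
\begin{equation}\label{e:proj}
\Es\,u_j(S+\xi,F_1)=\Es\,u_j(S+P\xi,F_1).
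\end{equation}
The right side is at most $\Es\,\bar u_j(S+P\xi)\le\bar u_{j+1}(S)$. Hence $\kappa\le\bar\kappa$.

Next let $\alpha=\sqrt{2/\pi}$. In the centralized network, $u_j(\alpha S,\Xc)\ge\alpha\bar u_j(S)$. This is clear for $j=0$. If it holds for $j$, then for each $\Gamma\in\Sc$, Lemma \ref{l:gro}(a) and Jensen's inequality give
\[
u_{j+1}(\alpha S,\Xc)\ge\Es\,u_j(\alpha S+\alpha\Gamma^{1/2}\zeta,\Xc)\ge\alpha\,\Es\,\bar u_j(S+\Gamma^{1/2}\zeta).
\]
Maximizing over $\Gamma$ completes the induction. Thus $\kappa_0\ge\alpha\bar\kappa$.

Finally, let $u_j^Q$ refer to the $Q$-intermittent network. With $\omega_Q$ from Lemma \ref{l:gro}(b), we have $u^Q_{j+1}(S,\Xc)\ge\Es\,u_j^Q(S+\Gamma(\omega_Q)^{1/2}\zeta,\Xc)$. The uniform Lipschitz bound, Fatou's lemma and induction give $\liminf_Qu^Q_j(S,\Xc)\ge\bar u_j(S)$. Hence $\liminf_Q\kappa_Q\ge\bar\kappa$.

(b) The upper bound is \eqref{e:base}. For the lower bound, take $c$, two minimizers $y,\tilde y$ and an agent $i$ with $c_i'(y_i-\tilde y_i)\ne0$. Scale $c$ so that $2c\in\Cc$. Consider the scenario $\omega$ of length $Q$ that draws one sign $\chi$ and, at every stage, gives agent $i$ the cost $(1+\chi)c_i$ and each other agent $j$ the cost $c_j$.

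Within these $Q$ stages, the other agents' decisions do not depend on $\chi$. The expected stage cost of a feasible policy is therefore
\[
\Es\big[(1+\chi)\,c'x_t\big]\ge\Es[1+\chi]\;c'y=c'y,
\]
because $1+\chi\ge0$. Thus $y,\tilde y\in F(\omega)$. Taking $J=1$ in \eqref{e:kappa} gives
\[
\kappa_Q\ge|c_i'(y_i-\tilde y_i)|\sqrt{Q/(2\pi)}.
\]

(c) Let $L=1$ and $n_i=1$. Fix $d$, and choose unit vectors $q_1,\dots,q_N\in\R^d$ whose empirical distribution tends to the uniform law on the sphere as $N\to\infty$. Put $\Gamma=[q_i'q_j]\in\Sc$ and $H=\Gamma+I$.

The set $K_0=\Gamma^{1/2}\mathbb B$ lies in the interior of $K_1=H^{1/2}\mathbb B$. Each boundary point of $K_1$ lies outside some closed Euclidean ball whose interior contains $K_0$. By compactness, finitely many such balls exclude the whole boundary. Their intersection $\Xc$ is convex, so $K_0\subset\Xc\subset K_1$. A ball constraint is a sum of strongly convex quadratics in the $x_i$, and $0$ is a Slater point. So Assumption \ref{a:sc} holds when the $X_i$ are large enough intervals.

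With $\zeta\in\R^d$, the vector $\xi=(q_i'\zeta)_i$ has covariance $\Gamma$. Hence
\[
\bar\kappa\ge\Es\max_{y\in K_0}\xi'y=\Es\Big\|\sum_iq_iq_i'\zeta\Big\|=(1+o(1))\frac Nd\,\Es\|\zeta\|.
\]
Theorem \ref{t:ogd}, applied in the variable $H^{-1/2}x$, gives
\[
\kappa_0\le\max_{c\in\Cc}\sqrt{c'Hc}\le\max_{\|w\|=1}\sum_i|q_i'w|+\sqrt N=(1+o(1))\frac{N\sqrt{2/\pi}}{\Es\|\zeta\|}.
\]
As $N\to\infty$, the lower limit of $\bar\kappa/\kappa_0$ is at least $\sqrt{\pi/2}\,(\Es\|\zeta\|)^2/d$. This tends to $\sqrt{\pi/2}$ as $d\to\infty$, and $\kappa_Q\to\bar\kappa$ by (a).
\end{pf}

\begin{remark}
Part (a) has a simple reading. To keep up with a centralized learner, an agent must react to its own cost before the others hear of it. In the long run, only reactions along the current face matter. Unique cost splits say that each agent's share of such a move is tangent to $\Xc$, so a negligible safety margin lets the agent make it alone.
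\end{remark}

For polytopes, the formula also shows which distances in the network matter. Suppose that $(j,s)\in I_{i,t}$ exactly when $s\le t-d_{ij}$, for integer delays $d_{ij}\ge1$ with $d_{ii}=1$.

\begin{corollary}\label{c:poly}
Let $\Xc$ be a polytope. Let $\rho$ be the largest $d_{ij}$ over pairs of agents, possibly equal, whose decisions both vary along one edge of $\Xc$. Then $C^{-1}\sqrt\rho\le\kappa\le C\sqrt\rho$, where $C$ does not depend on the delays.
\end{corollary}
\begin{pf}
For the upper bound, let $y\in\ri F(\omega)$, and let $e$ be a unit vector along an edge of the face $F(\omega)$. At stage $t$, every agent with $e_i\ne0$ knows $e'c_s$ for all $s\le t-\rho$. For small $\epsilon$, the agents may therefore play $y\pm\epsilon e$, with a sign that depends on these numbers. Neutrality forces $\Es[e'c_t\mid e'c_s,\ s\le t-\rho]=0$. Hence $e'\Gamma(\omega)e\le(2\rho-1)NL^2$.

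There are finitely many faces, and the direction space of each is spanned by its edges. So $\tr P\Gamma(\omega)P\le C_1\rho$, where $P$ projects onto that space and $C_1$ does not depend on $\omega$ or the delays. By \eqref{e:proj}, Jensen's inequality and induction, $u_j(S,F)\le r(\|S\|^2+jC_1\rho)^{1/2}$.

For the lower bound, take an edge $E=[y,y+e]$ and agents $i,j$ that attain $\rho$. Choose $c$ with $2c\in\Cc$ whose set of minimizers is $E$. Since $\Xc$ is a polytope, $c'(x-y)\ge\alpha\dist(x,E)$ on $\Xc$ for some $\alpha>0$. Let $w$ have the single nonzero block $e_j/\|e_j\|^2$, and let $\tilde w$ have the single nonzero block $e_i/\|e_i\|^2$. Then $(w-\tilde w)'e=0$.

Hold the cost $c+\epsilon\chi w$ for $\rho$ stages, where $\epsilon\|w\|\le L/2$ and $\epsilon\|w-\tilde w\|\le\alpha$. Agent $i$'s decisions in these stages do not depend on $\chi$. The expected stage cost of a feasible policy therefore exceeds $c'y$ by
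\[
\Es\big[c'(x_t-y)+\epsilon\chi(w-\tilde w)'(x_t-y)\big]\ge(\alpha-\epsilon\|w-\tilde w\|)\,\Es\dist(x_t,E)\ge0.
\]
The scenario is neutral on $E$, so $\kappa\ge u_1(0,\Xc)\ge\epsilon\sqrt{\rho/(2\pi)}$. One $\epsilon>0$ works for the finitely many choices of $(E,i,j)$.
\end{pf}

The last result is a finite-time guarantee for Algorithm \ref{alg}.

\begin{proposition}\label{p:alg}
Under Assumption \ref{a:sc}, for every $T\ge1$, Algorithm \ref{alg} has $\Rc^c(T)=0$ and
\[
\Rc(T)\le NLC_x\sqrt T+NL\tau\Big[\frac52C_x+D\log\Big(1+\frac{20\sigma C_x^2\sqrt T}\nu\Big)\Big],
\]
where $D=4(1+L_gC_x/\nu)(L_g/\sigma+4C_x)$.
\end{proposition}
\begin{pf}
Feasibility is part of Lemma \ref{l:it}. The regret is at most $2NLC_xT$, so we may assume $\tau\le T$. Since $\vartheta_b\le2v_b/(N\nu)$ for $b\ge2$,
\[
\sum_{t\le T}c_t'(x_t-z_t)\le2NLC_x\tau+\frac{4\tau LC_x}\nu V.
\]
Adding Lemma \ref{l:it} for $x\in\Xc$ gives
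\begin{equation}\label{e:RV}
\Rc(T)\le NLC_x\Big(\sqrt T+\frac{5\tau}2\Big)+4\tau L\Big(\frac1{L_g}+\frac{C_x}\nu\Big)V.
\end{equation}

It remains to bound $V$. Both $[y_b]_l$ and $M/\mu_b$ are at most $2NL_gC_x$. Hence $v_b\le4NL_gC_x$ and $\tau V\le4NL_gC_xT$. Lemma \ref{l:it} with $x=x^0$ now gives
\[
N\nu\,\mathbf 1'\lambda_B\le(2+\tfrac32+16)NLC_xT\le20NLC_xT.
\]
As $\mu_B=\mu_1+\sigma\mathbf 1'\lambda_B$, we get $\mu_B/\mu_1\le1+20\sigma C_x^2\sqrt T/\nu$.

On the other hand, $\mu_B/\mu_1=\prod_{b=2}^B(1+w_b)$, where $w_b=\sigma v_b/(NL_g^2)\le4\sigma C_x/L_g$. Using $w\le(1+w)\log(1+w)$, we obtain
\[
V\le NL_g\Big(\frac{L_g}\sigma+4C_x\Big)\log\frac{\mu_B}{\mu_1}.
\]
Substitution in \eqref{e:RV} finishes the proof.
\end{pf}

\begin{remark}
The term $NLC_x\sqrt T$ is the centralized bound of Theorem \ref{t:ogd}. Its constant cannot be improved in general, since it is the exact minimax regret for $N$ uncoupled balls of dimension at least three \cite{ABRT}. No bound on the multipliers is assumed, and periodicity is not used.
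\end{remark}

\section{Examples}\label{s:ex}
We evaluate the two wireless budgets analytically.

\emph{Power budget.} Let $\Xc=\varrho\mathbb B$, with all $n_i\ge3$. Jensen's inequality and induction give $\bar u_j(S)\le\varrho(\|S\|^2+jNL^2)^{1/2}$, so $\bar\kappa\le\varrho L\sqrt N$. Conversely, as in \cite{ABRT}, choose each $c_{i,t}$ of norm $L$ and orthogonal to $x_{i,t}$ and to $\sum_{s<t}c_{i,s}$. This forces regret $\varrho L\sqrt{NT}$. By Proposition \ref{p:dich}(a),
\[
\kappa=\varrho L\sqrt N\quad\text{on every network.}
\]

\emph{Airtime budget.} Let $\Xc=\{x\in[-1,1]^N:\sum_ix_i\le0\}$, with $N=4q$ agents on a path. For $2q$ stages, give the four consecutive quarters the costs $-\lambda$, $0$, $-L$ and $-L/2$, where $\lambda=(1+\chi)L/2$. The last quarter does not learn $\chi$ in time. Hence every feasible policy satisfies
\[
\Es\,c_t'x_t\ge\Es\sum_i(c_{i,t}+\lambda)x_{i,t}\ge-qL.
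\]
The constant decisions $\pm(\mathbf 1,0,0,-\mathbf 1)+(0,-\mathbf 1,\mathbf 1,0)$ attain this value, so the scenario is neutral at both. By \eqref{e:kappa} with $J=1$ and by \eqref{e:base},
\[
\frac{LN^{3/2}}{8\sqrt\pi}\le\kappa\le LN^{3/2},\qquad\text{while }\kappa_0\le LN.
\]

Now bend the constraint to $\sum_i(x_i+\epsilon x_i^2)\le0$, with $0<\epsilon\le1/2$. Proposition \ref{p:alg} gives $\kappa\le LN$, so any positive curvature removes the factor $\sqrt N$. The additive term in that bound is dominated once $\sqrt T$ exceeds a constant times $(N/\epsilon)\log T$.

\section{Conclusions and Future Work}\label{s:con}
We determined the optimal coefficient of $\sqrt T$ in distributed online optimization with coupled constraints, for every feasible set and every periodic network. Its dependence on the network is governed by the faces of the set. With unique cost splits, decentralization costs a factor of at most $\sqrt{\pi/2}$. Without them, the factor is unbounded. Two questions remain open: the rate of convergence in Proposition \ref{p:exact}, and whether short messages suffice for a network-independent coefficient on every set with unique cost splits.

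\appendix
\subsection{Proof of Lemma \ref{l:low}}\label{ap:low}
The function $W_T^\Lambda(S,F)$ is $r$-Lipschitz in $S$ and obeys the translation rule in (a). It is nondecreasing in $F$, and also in $T$ because the last cost may be zero. Zero costs and \eqref{e:base} give
\begin{equation}\label{e:Wb}
-r\|S\|\le W_T^\Lambda(S,F)\le r\|S\|+NLC_x\sqrt{\tau T}.
\end{equation}

\emph{Step 1: one scenario.} Let $\omega$ have full support on $A^k$, for a finite product set $A$. The restriction of a $k$-stage policy to $A$ is a point of a Euclidean space. The information constraints define a subspace $\mathcal L$ of this space. The requirement that all values lie in $\Xc$ defines a closed convex set $\mathcal K$. A constant policy in $\ri\Xc$ belongs to $\mathcal L\cap\ri\mathcal K$.

By Theorem \ref{t:reg} and full support, every policy is within distance $C\,\Es\sum_{t\le k}\dist(x_t,\Xc)$ of a feasible one, where $C$ depends on $\omega$. So for all large $\Lambda$, every policy satisfies
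\[
\Es\sum_{t\le k}\big[c_t'x_t+\Lambda\dist(x_t,\Xc)\big]\ge\phi(\omega).
\]
Now take a policy for $T+k$ stages and draw its first $k$ costs from $\omega$. For each outcome, the continuation is a policy for $T$ stages, by Assumption \ref{a:net}(c). If $\emptyset\ne F_1\subset F(\omega)$, then $\phi(\omega)=\beta(\omega)'y$ on $F_1$. Therefore
\begin{equation}\label{e:one}
W^\Lambda_{T+k}(S,F_1)\ge\phi(\omega)+\Es\,W_T^\Lambda(S-G,F_1)=\Es\,W^\Lambda_T(S+\beta(\omega)-G,F_1).
\end{equation}

\emph{Step 2: induction.} Both parts hold for $j=0$. Assume them for $j$, and fix a scenario $\omega$ of length $k$ with $F_1=F\cap F(\omega)\ne\emptyset$. Choose a finite product set $A=-A$ such that $A^k$ supports $\omega$.

Under the uniform law on $A^k$, every policy has expected cost zero, so this law is neutral on $\Xc$. Let $\omega_\epsilon$ mix it into $\omega$ with weight $\epsilon>0$. Then $\omega_\epsilon$ has full support, and $F_1\subset F(\omega_\epsilon)$ by \eqref{e:mix}. Applying \eqref{e:one} $\lfloor T/k\rfloor$ times gives, for large $T$,
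\[
W^{\Lambda_T}_{(j+1)T}(\sqrt TS,F)\ge\Es\,W^{\Lambda_T}_{jT}\big(\sqrt T(S+\xi_T),F_1\big),
\]
where $\sqrt T\xi_T$ is a sum of $\lfloor T/k\rfloor$ independent copies of $\beta(\omega_\epsilon)-G$.

By the central limit theorem and Skorokhod's representation, we may assume $\xi_T\to\Gamma(\omega_\epsilon)^{1/2}\zeta$ almost surely. The convergence also holds in $L^1$, since second moments are bounded. The Lipschitz bound lets us replace $\xi_T$ with its limit. Fatou's lemma, which applies by \eqref{e:Wb}, and the induction hypothesis then give
\[
\liminf_{T\to\infty}T^{-1/2}W^{\Lambda_T}_{(j+1)T}(\sqrt TS,F)\ge\Es\,u_j(S+\Gamma(\omega_\epsilon)^{1/2}\zeta,F_1).
\]
Let $\epsilon\to0$ and take the supremum over $\omega$ to obtain (b).

By \eqref{e:Wb}, $u_{j+1}(S,F)<\infty$. It is a supremum of convex $r$-Lipschitz functions that obey the translation rule, over a family that includes the zero scenario. It therefore has these properties too. Monotonicity in $F$ is inherited through \eqref{e:u}. \hfill$\blacksquare$

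\subsection{Proof of Lemma \ref{l:red}}\label{ap:red}
Let $T=B(k+\tau)$, and let $R_A$ be the minimax regret of feasible policies when the costs lie in $A$. Given such a policy and costs in $\Cc$, draw independent $\hat c_{j,s}\in A_j$ with means $(1-\epsilon)c_{j,s}$. The average $\bar x_t=\Es\,x_t(\hat c)$ is a feasible policy. Since $\hat c_t$ is independent of $x_t(\hat c)$,
\[
(1-\epsilon)\,c_t'(\bar x_t-y)=\Es\,\hat c_t'(x_t(\hat c)-y)\qquad\text{for all }y\in\Xc.
\]
Hence $(1-\epsilon)\Rc^*(T)\le R_A$.

Feasible policies on $A$ form a compact convex set, and the regret is affine in the policy. By the minimax theorem, it suffices to find, for each law on $A^T$, a feasible policy whose expected regret obeys the claimed bound.

Divide the horizon into $B$ periods. Each consists of $\tau$ waiting stages followed by $k$ main stages. On the waiting stages, run gradient descent with one update per period, using the sum of that period's waiting costs. As $k\ge\tau$, all agents know this sum by the next period. By Theorem \ref{t:ogd}, the regret on these stages is at most $NLC_x\tau\sqrt B$.

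Let $\omega_b$ be the conditional law of the main costs of period $b$, given all costs of earlier periods. On histories of probability zero, take the zero scenario. All agents know $\omega_b$ when the main stages begin. They then follow an agreed feasible policy that attains $\phi(\omega_b)$, which Assumption \ref{a:net}(c) permits.

Let $G_b$ be the sum of the main costs of period $b$. Put $S_b=\sum_{l\le b}(\beta(\omega_l)-G_l)$ and $a_b=\sum_{l\le b}\Delta_{\omega_l}$. The expected regret on the main stages is
\[
\Es\max_{y\in\Xc}\sum_{b\le B}\big[\phi(\omega_b)-G_b'y\big]=\Es\,U_0(S_B,a_B).
\]
By \eqref{e:U}, $U_{B-b}(S_b,a_b)$ is a supermartingale, so this is at most $U_B(0,0)$. The total regret is at most the sum of the regrets on the two kinds of stages. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l:clt}}\label{ap:clt}
Constants $C$ and $K$ below may depend on $k,n,N,L,r$, but not on $j$, $\ell$, $B$ or $h$.

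By induction, $U_B(S,a)$ is Lipschitz in $(S,a)$ and nonincreasing in $a$. In particular, the maxima in \eqref{e:U} are attained. The zero scenario shows that $U_B$ is nondecreasing in $B$. The increments $\beta(\omega)-G$ are bounded martingale differences, so
\begin{equation}\label{e:Ub}
U_B(S,a)\le r\|S\|+C\sqrt B.
\end{equation}

For $h>0$, let $\tilde u_j(S,F)=\Es\,u_j(S+h\zeta,F)$. This function is convex in $S$, nondecreasing in $F$, and satisfies $u_j\le\tilde u_j\le u_j+Ch$. Because $u_j$ is $r$-Lipschitz, the second and third derivatives of $\tilde u_j$ are bounded by $C/h$ and $C/h^2$. Averaging \eqref{e:u} gives
\begin{equation}\label{e:sup}
\Es\,\tilde u_j(S+\Gamma(\omega)^{1/2}\zeta,F)\le\tilde u_{j+1}(S,F)\qquad\text{if }F\subset F(\omega).
\end{equation}

We claim that there is $K$ with the following property. Let $\ell\to\infty$ along any sequence of integers, with $S_\ell\to S$ and $a_\ell\to a$ uniformly on $\Xc$. Let $F=\{y\in\Xc:a(y)=0\}$. Then, for every $j\ge0$,
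\begin{equation}\label{e:claim}
\limsup_\ell\frac{U_{j\ell}(\sqrt{k\ell}\,S_\ell,\ \ell a_\ell)}{\sqrt{k\ell}}\le\tilde u_j(S,F)+K\Big(\frac j{h^2}+\frac{\dim F}h\Big),
\end{equation}
where the right side is $-\infty$ if $F$ is empty. The last term pays for changes of face, of which there are at most $n$.

\emph{Base case.} For $j=0$, the ratio equals $\max_y\{S_\ell'y-\sqrt{\ell/k}\,a_\ell(y)\}$. Along any subsequence on which it is bounded below, the maximizers accumulate only in $F$. Its upper limit is thus at most $u_0(S,F)\le\tilde u_0(S,F)$.

\emph{Induction step.} Assume \eqref{e:claim} for $j$, and pass to a subsequence that attains the upper limit for $j+1$. Follow the maximizing choices in \eqref{e:U} for $\ell$ steps. This gives predictable laws $\omega_1,\dots,\omega_\ell$ and sums $G_1,\dots,G_\ell$. Put
\[
\xi_\ell=\frac1{\sqrt{k\ell}}\sum_{b\le\ell}(\beta(\omega_b)-G_b),\qquad\bar\omega_\ell=\frac1\ell\sum_{b\le\ell}\omega_b.
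\]
By \eqref{e:mix} and monotonicity in $a$,
\begin{equation}\label{e:dp}
U_{(j+1)\ell}(\sqrt{k\ell}\,S_\ell,\ell a_\ell)\le\Es\,U_{j\ell}\big(\sqrt{k\ell}(S_\ell+\xi_\ell),\ \ell(a_\ell+\Delta_{\bar\omega_\ell})\big).
\end{equation}
We have $\Es\xi_\ell=0$, and $\Es\|\xi_\ell\|^4\le C$ by Azuma's inequality. Also, by \eqref{e:mix},
\[
\Es\,\xi_\ell\xi_\ell'=\Es\frac1\ell\sum_{b\le\ell}\Gamma(\omega_b)\preceq\Es\,\Gamma(\bar\omega_\ell).
\]

The pairs $(\xi_\ell,\bar\omega_\ell)$ are tight. After passing to a further subsequence, Skorokhod's representation lets us assume that they converge almost surely to $(\xi,\bar\omega)$. The limit satisfies
\[
\Es\xi=0,\qquad\Es\|\xi\|^3\le C,\qquad\Es\,\xi\xi'\preceq\Es\,\Gamma(\bar\omega).
\]
The zero set of $a+\Delta_{\bar\omega}$ is $F\cap F(\bar\omega)$. Let $E$ be the event $F\not\subset F(\bar\omega)$. On $E$, this zero set is empty or has smaller dimension than $F$, because $\Delta_{\bar\omega}$ is affine.

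Divide \eqref{e:dp} by $\sqrt{k\ell}$. By \eqref{e:Ub}, the positive parts of the integrands are uniformly integrable. We may thus move the upper limit inside the expectation and apply the induction hypothesis to each outcome. If $F$ is empty, the result is $-\infty$, as required. Otherwise the upper limit is at most
\begin{equation}\label{e:fat}
\Es\,\tilde u_j(S+\xi,F)+K\Big(\frac j{h^2}+\frac{\dim F-\Ps(E)}h\Big).
\end{equation}

Replace $\bar\omega$ with the zero scenario on $E$, and let $\omega^*$ be the mean of the resulting random law. By \eqref{e:mix},
\[
F\subset F(\omega^*),\qquad\Es\,\xi\xi'\preceq\Gamma(\omega^*)+kNL^2\,\Ps(E)\,I.
\]
Expand $\tilde u_j(\cdot,F)$ to second order at $S$, once for the increment $\xi$ and once for $\Gamma(\omega^*)^{1/2}\zeta$. Both increments have mean zero and bounded third moments. The Hessian is positive semidefinite and of norm at most $C/h$. Therefore
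\[
\Es\,\tilde u_j(S+\xi,F)\le\Es\,\tilde u_j(S+\Gamma(\omega^*)^{1/2}\zeta,F)+\frac{C\,\Ps(E)}h+\frac C{h^2}.
\]
Take $K$ equal to this last constant $C$. Then \eqref{e:sup} and \eqref{e:fat} give \eqref{e:claim} for $j+1$.

\emph{Conclusion.} Apply \eqref{e:claim} with $j=J$, $S_\ell=0$, $a_\ell=0$ and $h=J^{1/3}$. Since $U_B(0,0)$ is nondecreasing in $B$,
\[
\limsup_{B\to\infty}\frac{U_B(0,0)}{\sqrt{kB}}\le\frac{u_J(0,\Xc)}{\sqrt J}+CJ^{-1/6}.
\]
Take the lower limit in $J$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l:cov}}\label{ap:cov}
Take $y\in\ri F(\omega)$, and let $\mathcal N$ be the cone of vectors $c$ for which $y$ minimizes $c'x$ over $\Xc$. Define
\[
Y_i=\{w\in\R^{n_i}:c_i'w=0\text{ for all }c\in\mathcal N\}.
\]
Let $P_i$ project onto $Y_i$, and let $P=\operatorname{diag}(P_1,\dots,P_N)$.

For $c\in\mathcal N$, every $\tilde y\in F(\omega)$ is also a minimizer, since $y$ is relatively interior. Unique cost splits give $\tilde y_i-y_i\in Y_i$. Thus $P$ fixes all differences of points of $F(\omega)$.

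Next take $w\in Y_i$, padded with zeros. Both $w$ and $-w$ lie in the dual cone of $\mathcal N$, which is the tangent cone of $\Xc$ at $y$. Hence $y\pm\epsilon w$ lie in the affine hull of $\Xc$, within a distance $\delta(\epsilon)=o(\epsilon)$ of $\Xc$. Let $\Xc$ contain a relative ball with center $x^\circ$ and radius $r_0>0$, and put $\vartheta=\delta(\epsilon)/r_0$. For small $\epsilon$, convexity gives
\[
(1-\vartheta)(y\pm\epsilon w)+\vartheta x^\circ\in\Xc.
\]

These two points differ only in block $i$. So agent $i$ may choose between them at stage $t$, using any sign $\psi$ that depends on $c_{i,1},\dots,c_{i,t-1}$. Let the agents play $y$ at all other stages. Neutrality yields
\[
(1-\vartheta)\,\epsilon\,\Es[\psi\,c_t'w]+\vartheta\,\Es\,c_t'(x^\circ-y)\ge0.
\]
Divide by $\epsilon$ and let $\epsilon\to0$. Then $\Es[\psi\,c_t'w]\ge0$ for every such $\psi$, which means that $c_t'w$ has conditional mean zero given agent $i$'s past costs.

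Thus $(P_ic_{i,t})_t$ is a martingale difference sequence for agent $i$'s own history, and
\[
\tr(P\Gamma(\omega)P)_{ii}=\frac1k\sum_{t\le k}\Es\|P_ic_{i,t}\|^2\le L^2.
\]
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l:gro}}\label{ap:gro}
(a) We first prove the little Grothendieck inequality in the block form that we need:
\begin{equation}\label{e:gro}
\max_{c\in\Cc}c'Hc\ge\frac2\pi\tr(H\Gamma)\qquad\text{for all }H\succeq0.
\end{equation}
Every centered Gaussian vector $w$ satisfies $(\Es\|w\|^2)^{1/2}\le\sqrt{\pi/2}\,\Es\|w\|$. To check this, normalize the eigenvalues $\lambda_l$ of its covariance to sum to one, and use $(\sum_l\lambda_l\zeta_l^2)^{1/2}\ge\sum_l\lambda_l|\zeta_l|$.

Write $H=Z'Z$ with column blocks $Z=[Z_1\cdots Z_N]$, and let $\Theta=\max_{c\in\Cc}\|Zc\|$. Then $L\sum_i\|Z_i'z\|\le\Theta\|z\|$ for all $z$. For $\xi=\Gamma^{1/2}\zeta$ and $z=Z\xi$,
\[
\Es\|z\|^2=\sum_i\Es\,\xi_i'Z_i'z\le L\sum_i\big(\Es\|Z_i'z\|^2\big)^{1/2}
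\le\sqrt{\pi/2}\,L\sum_i\Es\|Z_i'z\|\le\sqrt{\pi/2}\,\Theta\big(\Es\|z\|^2\big)^{1/2}.
\]
Since $\Es\|z\|^2=\tr(H\Gamma)$, this proves \eqref{e:gro}.

The symmetric matrices that lie below some element of $\conv\{cc':c\in\Cc\}$ form a closed convex set. If $\frac2\pi\Gamma$ were outside it, a separating matrix $H$ would be positive semidefinite and would violate \eqref{e:gro}. Hence some finitely supported random $c\in\Cc$ has $\Es\,cc'\succeq\frac2\pi\Gamma$. With $\chi$ independent of $c$, the law of $\chi c$ is a one-stage scenario of mean zero. It is therefore neutral on $\Xc$.

(b) For each $i$, choose a finitely supported symmetric law on $L\mathbb B$ with covariance $\Gamma_{ii}$. For instance, pick a unit eigenvector of $\Gamma_{ii}$ with probability proportional to its eigenvalue, and multiply it by $\chi\sqrt{\tr\Gamma_{ii}}$; use zero if $\Gamma_{ii}=0$.

Let $\xi=\Gamma^{1/2}\zeta$. By the central limit theorem and equality of second moments, independent draws $c_{i,1},\dots,c_{i,Q}$ from this law can be coupled with $\xi_i$ so that
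\[
\Es\Big\|Q^{-1/2}\sum_{t\le Q}c_{i,t}-\xi_i\Big\|^2\to0.
\]
Draw $\xi$ first, and then draw each agent's sequence from its conditional law given $\xi_i$. The resulting scenario $\omega_Q$ has $\Gamma(\omega_Q)\to\Gamma$.

During these $Q$ stages, each agent sees only its own costs, which are independent and centered. Every policy thus has expected cost zero, so $F(\omega_Q)=\Xc$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l:it}}\label{ap:it}
In the first epoch the agents play $x^0\in\Xc$. Let $t$ lie in epoch $b+1$. The objectives that define $z_{i,t_b}$ and $z_{i,t}$ are both $\mu_b$-strongly convex, and their difference is $(2\tau L+\delta_bL_g)$-Lipschitz. Hence $\|z_{i,t}-z_{i,t_b}\|\le(2\tau L+\delta_bL_g)/\mu_b$, and
\begin{equation}\label{e:drift}
\|g(z_t)-y_b\|_\infty\le M/\mu_b+v_{b+1}.
\end{equation}
It follows that $g(z_t)\preceq2v_{b+1}\mathbf 1$. By convexity,
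\[
g(x_t)\preceq\big[2(1-\vartheta_{b+1})v_{b+1}-\vartheta_{b+1}N\nu\big]\mathbf 1=0.
\]

If $v_{b+1}>0$, then $[y_b]_l=v_{b+1}-M/\mu_b$, and \eqref{e:drift} gives $[g(z_{t_{b+1}})]_l\ge-2M/\mu_b$. So in all cases
\begin{equation}\label{e:price}
(\lambda_{b+1}-\lambda_b)'g(z_{t_{b+1}})\ge-\frac{2M\delta_b}{\mu_b}=-\frac{4\tau L}{L_g}v_{b+1}.
\end{equation}

Let $\Phi(\theta,\lambda)=\min_{x\in X}\{\theta'x+\frac{\mu_1}2\|x\|^2+\lambda'g(x)\}$. For $t$ in epoch $b$, strong convexity gives
\[
\Phi(\theta_{t+1},\lambda_b)\ge\Phi(\theta_t,\lambda_b)+c_t'z_t-\frac{NL^2}{2\mu_1}.
\]
At the start of epoch $b+1$, evaluating both objectives at $z_{t_{b+1}}$ gives
\[
\Phi(\theta_{t_{b+1}},\lambda_{b+1})\ge\Phi(\theta_{t_{b+1}},\lambda_b)+(\lambda_{b+1}-\lambda_b)'g(z_{t_{b+1}}).
\]
Sum these inequalities, and use $\Phi(0,0)\ge0$ and \eqref{e:price}. For every $x\in X$,
\[
\sum_{t\le T}c_t'z_t-\frac{NL^2T}{2\mu_1}-\frac{4\tau L}{L_g}V\le\Phi(\theta_{T+1},\lambda_B)\le\sum_{t\le T}c_t'x+\frac{\mu_1NC_x^2}2+\lambda_B'g(x).
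\]
Substituting $\mu_1=L(\sqrt T+\tau)/C_x$ gives the claim. \hfill$\blacksquare$

\end{document}
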